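# Exact dissipative delay range analysis of coupled differential-difference systems: approaching the delay margins at a fixed degree in the delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the stability and strict dissipativity of a linear coupled differential-difference system (CDDS) with polynomial distributed kernels, a stable difference part, and one constant delay known only to lie in an interval. The sufficient sum of squares conditions of Feng & Nguang (2018) are replaced by weaker conditions which are necessary and sufficient. They use a Krasovskii functional with a scalar polynomial denominator. For each system and each bounded open interval of stability and strict dissipativity, we prove that one fixed degree in the delay certifies the interval up to any distance $\varepsilon$ from its ends, with $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ Legendre moments. Without the denominator, a degree of order $\varepsilon^{-1/2}$ can be necessary. A worst-case $\mathbb L^2$ gain exceeding the feedthrough norm is also approached at a fixed degree if it is attained at finitely many delays, and with degree $O(\log(1/\varepsilon))$ otherwise. An example shows that this last order is optimal for functionals that are polynomial in the delay.

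*Keywords:* Coupled differential-difference systems, Range stability, Dissipativity, Delay margins, Sum of squares programming

## 1. Introduction

Coupled differential-difference equations include retarded and neutral delay systems as special cases (Gu & Liu, 2009). Since a delay is rarely known exactly, stability and performance usually have to be certified over a range of delay values. Both frequency domain and time domain methods address this task.

In the frequency domain, Padé approximation gives stability tests over a delay interval with controlled conservatism (Zhang *et al.*, 2003). For a given discrete delay, the $\mathcal H^\infty$ norms of the corresponding Legendre-tau models converge to the true norm (Scholl, 2026).

In the time domain, the Bessel-Legendre inequality yields hierarchies of linear matrix inequalities (LMIs) for stability (Seuret & Gouaisbaut, 2015) and dissipativity (El Haskouki & Gernandt, 2026). Feng & Nguang (2018) treat a CDDS over a delay range with a functional whose matrices are polynomials in the delay. Their Theorem 1 is a sufficient condition indexed by a Legendre order $d$ and a degree $\lambda$ in the delay. The closest converse result is that of Bajodek *et al.* (2022), who prove necessity for large $d$ for the stability of a retarded system with one known discrete delay.

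A converse at each single delay gives no control of $\lambda$. Polynomial solutions of strict parameter-dependent LMIs exist (Bliman, 2004), but their degree may diverge as strictness is lost. The degree bounds for Lyapunov inequalities in Zhang *et al.* (2010) grow with the state dimension, which here grows with $d$. Both difficulties arise when a delay margin or a worst-case gain is computed accurately.

In this paper we add a scalar denominator to the functional and impose positivity at one delay only. For the system class of Feng & Nguang (2018) we prove the following.

- The new conditions are necessary and sufficient for range stability with strict dissipativity (Theorem 1).
- The ends of every bounded interval of stability and strict dissipativity are approached with $\lambda$ fixed, and superexponentially fast in $d$ (Theorem 2). The earlier conditions can require $\lambda\ge c\varepsilon^{-1/2}$ for accuracy $\varepsilon$, whatever $d$ is (Proposition 1).
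- A worst-case gain above the feedthrough norm needs $\lambda=O(\log(1/\varepsilon))$, and $\lambda=O(1)$ if there are finitely many worst-case delays (Theorem 3). The finiteness assumption cannot be dropped, and without a denominator the logarithm is optimal (Proposition 2).

The fixed degree depends on the problem data, and we give no formula for it. The idea is to add to the Legendre basis finitely many exponentials tuned to the critical frequencies. One finite-dimensional LMI then remains solvable all the way to the margin, with a solution that is meromorphic in the delay. The exponentials are removed afterwards without changing the degree in the delay.

Section 2 states the problem and Section 3 develops the tools. Section 4 contains the main results, and Section 5 gives the examples that prove the lower bounds.

**Notation**

We write $j=\sqrt{-1}$ and $M[a]=a^*Ma$, with $M[a,b]=M[\mathrm{Col}(a,b)]$. The symbols $\oplus$ and $\otimes$ denote the diagonal sum and the Kronecker product. The Euclidean norm is $|\cdot|$, and $\|\eta\|$ is the norm of $\mathbb L^2(-1,0)$. The rings of convergent power series are $\mathbb R\{t\}$ and $\mathbb C\{t\}$. Positive constants $c,C$ may change from line to line. Empty matrices are allowed; they count as definite and have determinant one. For small $\varepsilon>0$ we put $\mathsf d(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

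## 2. Problem Formulation

Consider the CDDS

$$
\begin{aligned}
\dot x(t)&=A_1x(t)+A_2y(t-r)+\int_{-r}^0A_3(r)L(\tau/r)y(t+\tau)\,d\tau+D_1w(t),\\
y(t)&=A_4x(t)+A_5y(t-r),\\
z(t)&=C_1x(t)+C_2y(t-r)+\int_{-r}^0C_3(r)L(\tau/r)y(t+\tau)\,d\tau+D_2w(t),
\end{aligned}\tag{1}
$$

with $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^\nu$, a constant delay $r>0$ and a piecewise continuous initial history. Here $L=\mathrm{Col}_{i=0}^{d_0}\ell_i\otimes I_\nu$, where the $\ell_i$ are the Legendre polynomials of $[-1,0]$. The matrices $A_3,C_3$ are polynomial in $r$, and the spectral radius of $A_5$ is less than one. The supply rate is

$$J(z,w)=\mathbf J[z,w],\qquad \mathbf J=\begin{bmatrix}J_1&J_2\\J_2^\top&J_3\end{bmatrix}=\mathbf J^\top,\qquad J_1\preceq0 .$$

Put $\eta(\theta)=y(t+r\theta)$, $v=y(t-r)$ and $\Pi\eta=\int L\eta$. Integrals without limits are taken over $\theta\in[-1,0]$. Then $\dot x=f$, where

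$$
\begin{aligned}
f&=A_1x+A_2v+rA_3(r)\Pi\eta+D_1w,\qquad y=A_4x+A_5v,\\
z&=C_1x+C_2v+rC_3(r)\Pi\eta+D_2w .
\end{aligned}\tag{2}
$$

We also read (2) as defining linear functions of an arbitrary $\chi=(x,\eta,v,w)$ with $\eta\in\mathbb L^2$, and we set $\|\chi\|^2=|x|^2+\|\eta\|^2+|v|^2+|w|^2$.

Signals proportional to $e^{st/r}$ lead to the characteristic matrix and the transfer function

$$
\mathbf M(s,r)=\begin{bmatrix}sI-rA_1&-re^{-s}A_2-r^2A_3(r)\Pi(e^{s\theta}I)\\-A_4&I-e^{-s}A_5\end{bmatrix},
$$

$$
G(s,r)=\begin{bmatrix}C_1&e^{-s}C_2+rC_3(r)\Pi(e^{s\theta}I)\end{bmatrix}\mathbf M(s,r)^{-1}\begin{bmatrix}rD_1\\0\end{bmatrix}+D_2 .
$$

Under our assumption on $A_5$, the system is exponentially stable if and only if $\det\mathbf M(\cdot,r)$ has no zero in $\operatorname{Re}s\ge0$ (see Hale & Verduyn Lunel, 1993; Gu, 2010). We then call it *stable at $r$*. For real $\varphi$ let

$$\Psi(\varphi,r)=\mathbf J[G(j\varphi,r),I],\qquad \Psi_\infty=\mathbf J[D_2,I]=\lim_{|\varphi|\to\infty}\Psi(\varphi,r).$$

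**Definition 1.** A delay $r>0$ is *admissible* if (1) is stable at $r$, $\Psi_\infty\succ0$, and $\Psi(\varphi,r)\succeq0$ for all $\varphi$. It is *strictly admissible* if moreover $\Psi(\varphi,r)\succ0$ for all $\varphi$.

**Remark 1.** If (1) is stable at $r$ and has a storage functional with $\dot V\le J(z,w)-c|w|^2$, then integration along periodic solutions shows that $r$ is strictly admissible. Theorem 1 gives the converse. For $J=\gamma^2|w|^2-|z|^2$, strict admissibility means stability with $\mathbb L^2$ gain less than $\gamma$.

## 3. Preliminaries

### 3.1. Bases closed under differentiation

A *basis* is a column $h$ of real functions, orthonormal on $[-1,0]$, such that $h'=\Lambda h$ for some matrix $\Lambda$ and the span of $h$ contains $\ell_0,\dots,\ell_{d_0}$. Kernels closed under differentiation were used in Krasovskii functionals by Feng & Nguang (2016). Put

$$\eta_h=\int(h\otimes I)\eta,\qquad \xi=\mathrm{Col}(x,\eta_h),\qquad u=\mathrm{Col}(v,w).$$

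The quantities (2) depend only on $(\xi,u)$. Define $\mathbf A,\mathbf B$ and a real symmetric matrix $\Theta_h$ by

$$\mathbf A\xi+\mathbf Bu=\mathrm{Col}\big(rf,\ h(0)\otimes y-h(-1)\otimes v-(\Lambda\otimes I)\eta_h\big),$$

$$
\Theta_h(r;P,S,U,\sigma)[\xi,u]=2\operatorname{Re}\xi^*P(\mathbf A\xi+\mathbf Bu)+(S+U)[y]-S[v]-(I\otimes U)[\eta_h]-\sigma J(z,w).\tag{3}
$$

This matrix is linear in $(P,S,U,\sigma)$. We write $\Theta_d$ when $h$ consists of the normalized Legendre polynomials of degree at most $d$, with $d\ge d_0$.

Integration by parts gives $r\dot\xi=\mathbf A\xi+\mathbf Bu$ along (1). Hence $(\mathbf A,\mathbf B)$ is stabilizable whenever (1) is stable at $r$, because the free solutions of (1) provide inputs $u$ that drive any initial $\xi$ asymptotically to zero.

### 3.2. A finite basis that loses no margin

A triple $(A,B,M)$ satisfies the *frequency inequality* if $M[\xi,u]\le0$ for all real $\varphi$ and all complex $(\xi,u)\neq0$ with $j\varphi\xi=A\xi+Bu$. It does so *strictly* if the inequality is always strict. The blocks of $M$ with respect to $(\xi,u)$ are denoted by $M_{il}$.

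**Lemma 1.** *Let $\Psi_\infty\succ0$ and $b>0$. There is $\bar S\succ0$ with the following property. Near each $\bar r\in[0,b]$ there are bases $h(\cdot,r)$, with $\Lambda(r)$ and $h(0,r)$ real analytic in $r$, such that $M(r)=\Theta_h(r;0,\bar S,I,1)$ has $M_{22}\prec0$. The triple $(\mathbf A,\mathbf B,M)$ satisfies the frequency inequality at every admissible $r\le b$ near $\bar r$, and strictly if $r$ is strictly admissible.*

*Proof.* See Appendix A. $\square$

Nothing is assumed about the system at $\bar r$ itself, and $\bar r=0$ is allowed.

### 3.3. Analytic solutions at a critical delay

The stabilizing solution of a Riccati equation typically has a branch point where the frequency inequality ceases to be strict. We therefore select another solution. The invariant subspace method is classical (Lancaster & Rodman, 1995), and analytic dependence on a parameter was studied by Ran & Rodman (1988). The pairing of branches below is the argument by which a nonnegative analytic germ in two variables is a sum of two squares (Bochnak & Risler, 1975).

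We also use the theorem of Greenberg (1966): *a finite polynomial system over $\mathbb R\{t\}$ that is solvable modulo $t^k$ for every $k$ is solvable in $\mathbb R\{t\}$.*

**Lemma 2.** *Let $A,B$ and $M=M^\top$ be real analytic near $\bar r$, with $M_{22}\prec0$. Let $\mathcal J$ be a one-sided or two-sided neighbourhood of $\bar r$, and let $(A,B)$ be stabilizable on $\mathcal J\setminus\{\bar r\}$. Put*

$$\mathcal K(r;P,\sigma)=\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix}+\sigma M .$$

*(a) Suppose the frequency inequality holds strictly on $\mathcal J\setminus\{\bar r\}$. Then there are integers $N_0,N_1\ge0$ and a real symmetric $P(r)$, analytic at $\bar r$, such that*

$$\mathcal K\big(r;P(r),(r-\bar r)^{2N_0}\big)\preceq-(r-\bar r)^{2N_1}I$$

*for $r\in\mathcal J$ near $\bar r$. If $(A,B)$ is stabilizable at $\bar r$, one can take $N_0=0$.*

*(b) Suppose the frequency inequality holds on $\mathcal J$ and $(A,B)$ is stabilizable at $\bar r$. Then some real symmetric analytic $P(r)$ satisfies $\mathcal K(r;P(r),1)\preceq0$ for $r\in\mathcal J$ near $\bar r$.*

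*Proof.* Substitute $r=\bar r+t$ in the two-sided case and $r=\bar r\pm t^2$ in the one-sided case. Put

$$F=A-BM_{22}^{-1}M_{12}^\top,\qquad E=-BM_{22}^{-1}B^\top\succeq0,\qquad Q=M_{11}-M_{12}M_{22}^{-1}M_{12}^\top,$$

$$\mathcal R(P)=F^\top P+PF+PEP+Q,\qquad H=\begin{bmatrix}F&E\\-Q&-F^\top\end{bmatrix}.$$

Completing the square gives

$$\mathcal K(r;P,1)[\xi,u]=\mathcal R(P)[\xi]+M_{22}\big[u+M_{22}^{-1}(M_{12}^\top+B^\top P)\xi\big].\tag{4}$$

*(a) We first show that $H$ has no imaginary eigenvalue for small real $t\ne0$.* Suppose $H\,\mathrm{Col}(\xi,\xi')=j\varphi\,\mathrm{Col}(\xi,\xi')$, and put $u=-M_{22}^{-1}(M_{12}^\top\xi+B^\top\xi')$. Then $j\varphi\xi=A\xi+Bu$ and $M[\xi,u]=Q[\xi]-E[\xi']=0$. Hence $\xi=0$ and $u=0$. This leaves $B^\top\xi'=0$ and $A^\top\xi'=-j\varphi\xi'$, so $\xi'=0$ by stabilizability.

By the Łojasiewicz inequality, $|\det(j\varphi I-H)|$ is bounded below by a power of $|t|$ for bounded $\varphi$ and small $t$. Let $\hat H$ be obtained from $H$ by adding $t^{2N}I$ to both $E$ and $Q$. For every large $N$, the matrix $\hat H$ also has no imaginary eigenvalue for small real $t\neq0$.

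*Next we split the spectrum of $\hat H$ analytically.* For monic $g\in\mathbb C\{t\}[s]$ define

$$g^\sharp(s,t)=(-1)^{\deg g}\,\overline{g(-\bar s,\bar t)} .$$

The characteristic polynomial $p$ of $\hat H$ satisfies $p^\sharp=p$. Let $g$ be a monic irreducible factor of $p$, of degree $k$. By Puiseux's theorem there is $\varsigma\in\mathbb C\{\tau\}$ such that the roots of $g(\cdot,\tau^k)$ are $\varsigma(\zeta\tau)$, $\zeta^k=1$.

If $g^\sharp=g$, then $-\overline{\varsigma(\bar\tau)}=\varsigma(\zeta\tau)$ identically for one such $\zeta$. Take $\tau=\varrho\zeta^{-1/2}$ with small $\varrho>0$, so that $\bar\tau=\zeta\tau$. Then $\varsigma(\bar\tau)$ is an imaginary eigenvalue at $t=\pm\varrho^k$, which is impossible.

The irreducible factors thus form pairs $g\ne g^\sharp$ of equal multiplicity. From each pair choose a member with $\operatorname{Re}\varsigma(0)\le0$, and let $p_-$ be their product with multiplicities. Then $p=p_-p_-^\sharp$, and these two factors are coprime over the field of meromorphic germs.

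The kernel of $p_-(\hat H)$ over $\mathbb C\{t\}$ is a saturated submodule of half the full rank. It therefore has an analytic basis $\mathrm{Col}(X,Y)$, with square blocks, which has full column rank at $t=0$. Moreover

$$\hat H\,\mathrm{Col}(X,Y)=\mathrm{Col}(X,Y)\,T,\tag{5}$$

where $T$ is analytic with characteristic polynomial $p_-$. For real $t$, the matrix $W=X^*Y-Y^*X$ satisfies $T^*W+WT=0$. Coprimeness gives $W=0$ for small $t\neq0$, and continuity gives $W=0$ at $t=0$.

*Now we invert $X$.* Let $t$ be real and $Xa=0$. The first row of (5) gives

$$(E+t^{2N}I)[Ya]=a^*Y^*XTa=a^*X^*YTa=0 .$$

For $t\ne0$ this forces $Ya=0$, hence $a=0$. For $t=0$ it gives $EYa=0$ and $XTa=0$, so $\ker X$ is $T$-invariant. If this kernel is nontrivial, choose $a$ in it with $Ta=sa$, where necessarily $\operatorname{Re}s\le0$. Then $Ya\ne0$, $B^\top Ya=0$ and $A^\top Ya=-sYa$, so $(A,B)$ is not stabilizable at $\bar r$.

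Thus $Z=YX^{-1}$ is meromorphic, is Hermitian for real $t$, and is analytic in the stabilizable case. By (5),

$$\mathcal R(Z)=-t^{2N}(I+Z^2)\preceq-t^{2N}I.\tag{6}$$

The map $\mathcal R$ is matrix convex and has real coefficients. So the inequality in (6) also holds for the real part of $Z$. In the one-sided case the coefficients are even in $t$, and we further average over $\pm t$. The result is real symmetric and meromorphic in $r$. By (4) it makes $\mathcal K$ negative definite, with a margin bounded below by a power of $|r-\bar r|$. Multiplying by an even power of $r-\bar r$ removes any pole and proves (a).

*(b)* Replacing $M_{11}$ by $M_{11}-t^{2k}I$ makes the frequency inequality strict for $t\neq0$. The construction above, with $N\ge k$, gives an analytic Hermitian $Z$ with $\mathcal R(Z)\equiv0$ modulo $t^{2k}$. Apply Greenberg's theorem to the real and imaginary parts of a Hermitian unknown. It yields an analytic Hermitian solution of $\mathcal R(Z)=0$. Averaging as before and using (4) completes the proof. $\square$

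### 3.4. Functionals with entire kernels

To combine solutions that use different bases, we place them in one space. For $i\ge1$ let $g_i(\theta)=\theta^{i-1}/(i-1)!$, and put

$$\mu_0=x,\quad \mu_0'=rf,\qquad \mu_i=\int g_i\eta,\quad \mu_i'=g_i(0)y-g_i(-1)v-\int g_i'\eta .$$

Let $\mathbb B_R$ be the Banach space of real block arrays $K=(K_{il})_{i,l\ge0}$ with $K_{li}=K_{il}^\top$ and $\|K\|=\sup\|K_{il}\|R^{-i-l}<\infty$. With $\bar S$ from Lemma 1, define

$$
\begin{aligned}
\mathcal W_r(\chi)&=(\bar S+I)[y]-\bar S[v]-\|\eta\|^2-J(z,w),\\
\mathcal D_r(K,\sigma)(\chi)&=2\operatorname{Re}\sum_{i,l}\mu_i^*K_{il}\mu_l'+\sigma\mathcal W_r(\chi).
\end{aligned}\tag{7}
$$

For $r\in[0,b]$ we have $|\mu_i|+|\mu_i'|\le C2^i\|\chi\|/i!$. Hence $\mathcal D_r$ is a bounded linear map into the bounded quadratic forms, and it is continuous in $r$.

Truncate $K$ to the indices $i,l\le d+1$. The form $\sum\mu_i^\top K_{il}\mu_l$ then becomes $P[\xi]$ in the Legendre basis, where $P=\mathcal T_dK$ and *the linear map $\mathcal T_d$ does not depend on $r$*. Restricting $\eta$ to polynomials of degree at most $d$ and summing the tail of the series gives

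$$
\mathcal D_r(K,\sigma)\le-\kappa\|\chi\|^2\ \Longrightarrow\ \Theta_d(r;\mathcal T_dK,\sigma\bar S,\sigma I,\sigma)\preceq-\Big(\kappa-C\|K\|\frac{(2R)^d}{d!}\Big)I.\tag{8}
$$

**Lemma 3.** *Let $0\le a<b$.*

*(a) Suppose every $r\in[a,b]$ outside a finite set $\mathcal Z\subset[a,b]$ is strictly admissible. Then there are $R,N,c$ and polynomials $K(r)\in\mathbb B_R$, $\sigma(r)\in\mathbb R$ such that, with $\psi(r)=\prod_{\bar r\in\mathcal Z}(r-\bar r)^{2N}$,*

$$\sigma(r)\ge c\psi(r),\qquad\mathcal D_r(K(r),\sigma(r))\le-c\psi(r)\|\chi\|^2\qquad\text{on }[a,b].\tag{9}$$

*If $a>0$ and (1) is stable on all of $[a,b]$, one can take $\sigma\equiv1$.*

*(b) Suppose every $r\in[a,b]$ is admissible. Then there are $R,C$ such that, for every $N\ge1$, some polynomial $K(r)\in\mathbb B_R$ of degree at most $CN$ satisfies $\|K(r)\|\le C$ and $\mathcal D_r(K(r),1)\le C2^{-N}\|\chi\|^2$ on $[a,b]$.*

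*Proof.* Since $h(\theta)=e^{\Lambda\theta}h(0)$, we have $\xi=\sum T_i\mu_i$ and $\mathbf A\xi+\mathbf Bu=\sum T_i\mu_i'$, where $T_0=\mathrm{Col}(I,0)$ and $T_i=\mathrm{Col}(0,\Lambda^{i-1}h(0)\otimes I)$. The array $K_{il}=T_i^\top PT_l$ belongs to $\mathbb B_R$ for $R>\|\Lambda\|$, and

$$\mathcal D_r(K,\sigma)(\chi)=\Theta_h(r;P,\sigma\bar S,\sigma I,\sigma)[\xi,u]-\sigma\big(\|\eta\|^2-|\eta_h|^2\big).\tag{10}$$

If $P,\Lambda,h(0)$ are analytic in $r$, then Cauchy's estimates show that $K$ is analytic with values in $\mathbb B_R$ for large $R$. Only finitely many local solutions are used below, so one $R$ serves for all of them.

*(a)* At $\bar r\in\mathcal Z$, Lemmas 1 and 2(a) together with (10) give an analytic local solution of (9) for large $N$. At $\bar r\notin\mathcal Z$, apply Lemma 2(a) to the data frozen at $\bar r$. This gives a constant $K$ with $\mathcal D_r(K,1)\le-c\|\chi\|^2$ at $\bar r$, hence also nearby.

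A smooth partition of unity combines these into a smooth solution $k(r)=(K(r),\sigma(r))$ of (9) on $[a,b]$. Hermite interpolation on $\mathcal Z$ gives $k=k_0+\psi k_1$, with $k_0$ polynomial and $k_1$ continuous. Replace $k_1$ by a sufficiently close Bernstein polynomial. The error is an arbitrarily small multiple of $\psi$, so (9) persists with $c/2$. In the stable case every local solution has $\sigma\equiv1$, and the construction preserves this.

*(b)* Lemmas 1 and 2(b) together with (10) give analytic local solutions of $\mathcal D_r(K,1)\le0$ near every point. By compactness, partition $[a,b]$ into finitely many intervals $\mathcal I_i$ and choose $\delta>0$ as follows. One local solution $K_i$ is valid on the $\delta$-neighbourhood of $\mathcal I_i$ in $[a,b]$, and this neighbourhood lies within half the radius of a disc on which $K_i$ is bounded and analytic. The Taylor polynomial $K_{i,N}$ of degree $N$ then has error at most $C2^{-N}$ on this neighbourhood, and norm at most $C_0^N$ on $[a,b]$.

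Let $\beta_i$ be the sum of those Bernstein basis polynomials of degree $N'$ on $[a,b]$ whose nodes lie in $\mathcal I_i$. Then $\beta_i\ge0$ and $\sum\beta_i=1$. By Hoeffding's inequality, $\beta_i\le2e^{-cN'}$ outside the $\delta$-neighbourhood of $\mathcal I_i$. Choose $N'$ to be a fixed multiple of $N$ with $C_0^Ne^{-cN'}\le2^{-N}$. Then $K=\sum\beta_iK_{i,N}$ has the stated properties. $\square$

## 4. Main Results of Exact Range Analysis

### 4.1. A Krasovskii functional with a scalar denominator

With the Legendre basis of order $d$, consider

$$V_r(x,\eta)=\frac r{\sigma(r)}\Big(P(r)[\xi]+\int\big(S(r)+(1+\theta)U(r)\big)[\eta(\theta)]\,d\theta\Big),\tag{11}$$

where the symmetric matrices $P,S,U$ and the scalar $\sigma$ are polynomials of degree at most $\lambda$. Lyapunov matrices depending rationally on a parameter are known in other settings; see Chesi & Middleton (2015).

### 4.2. Necessary and sufficient conditions

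Given $0<r_1<r_2$ and any $r_0\in[r_1,r_2]$, the conditions are

$$\sigma(r)>0,\qquad U(r)\succeq0,\qquad\Theta_d\big(r;P(r),S(r),U(r),\sigma(r)\big)\prec0\qquad\forall r\in[r_1,r_2],\tag{12}$$

together with the following LMIs in constant matrices $P_0,S_0,U_0$:

$$S_0\succeq0,\quad U_0\succeq0,\quad P_0+\big(0_n\oplus(I\otimes S_0)\big)\succ0,\quad\Theta_d(r_0;P_0,S_0,U_0,0)\big|_{w=0}\prec0.\tag{13}$$

**Theorem 1.** *Every $r\in[r_1,r_2]$ is strictly admissible if and only if (12)–(13) are feasible for some $d$ and $\lambda$. Every solution gives $V_r\ge0$ and $\dot V_r\le J(z,w)-c|w|^2$ almost everywhere along (1). In the necessity part one can take $\sigma\equiv1$ and constant $S,U$.*

*Proof. Sufficiency.* Differentiate (11) and use Bessel's inequality $\int U[\eta]\ge(I\otimes U)[\eta_h]$. This gives

$$\dot V_r-J(z,w)\le\sigma^{-1}\Theta_d[\xi,u]\le-c\big(|\xi|^2+|u|^2\big),\tag{14}$$

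also for complex solutions. Along a solution proportional to $e^{j\varphi t/r}$, the functional is constant. If $w=0$, then $J\le0$, so (14) forces $x=0$ and $v=0$. Hence $\det\mathbf M(\cdot,r)$ has no imaginary zero. For $w\neq0$, (14) gives $\Psi(\varphi,r)\succeq cI$, and therefore $\Psi_\infty\succ0$.

At $r_0$, the functional built from $(P_0,S_0,U_0)$ is nonnegative by Bessel's inequality. It decreases strictly along every nonzero free exponential solution, so (1) is stable at $r_0$.

The zeros of $\det\mathbf M(\cdot,r)$ in $\operatorname{Re}s\ge0$ are bounded uniformly in $r$, because $(I-e^{-s}A_5)^{-1}$ is bounded there. None lies on the imaginary axis, so by the usual Rouché argument their number is constant on $[r_1,r_2]$. Thus (1) is stable throughout. Integrating (14) along a free solution gives $V_r\ge0$.

*Necessity.* Lemma 3(a) with $\mathcal Z=\varnothing$, followed by (8), gives (12) for all large $d$, with $\sigma\equiv1$, $S=\bar S$ and $U=I$.

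To obtain (13), apply this result to (1) with no input, with output $\mathrm{Col}(x,v)$ and with supply $-2|x|^2-2|v|^2$. Let $P_0$, $S_0\succ0$ and $U_0=I$ be the values of the solution at $r_0$. The last inequality of (13) is immediate. For an initial state whose history $\eta$ is a polynomial of degree at most $d$, integration of (14) yields

$$\big(P_0+(0_n\oplus(I\otimes S_0))\big)[\xi]\ge\frac{V_{r_0}}{r_0}-\|\eta\|^2\ge\|\eta\|^2+\frac2{r_0}\int_0^\infty|x(t)|^2dt .$$

The right side is positive for $\xi\ne0$. So (13) holds for all large $d$. $\square$

**Remark 2.** Suppose $\hat P,\hat S,\hat U$ have degree at most $\lambda$ and satisfy Theorem 1 of Feng & Nguang (2018). Put $\sigma=r$, $S=r^2\hat S$, $U=r^2\hat U$ and $P=T\hat PT$, where $T=I_n\oplus\bigoplus_{i=0}^dr(2i+1)^{-1/2}I_\nu$. These solve (12) with degree $\lambda+2$, and their values at $r_0$ solve (13). We call $\sigma\equiv1$ and $\sigma=r$ the *polynomial cases*.

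**Remark 3.** A symmetric matrix polynomial of degree at most $2\delta$ is positive semidefinite on $[r_1,r_2]$ exactly when it equals $\Sigma_0+(r-r_1)(r_2-r)\Sigma_1$, with sum of squares matrices of degrees at most $2\delta$ and $2\delta-2$ (Dette & Studden, 2002). For a given system, (12)–(13) therefore form one semidefinite program with blocks of size $O((d+1)(\lambda+1))$.

### 4.3. Delay margins at a fixed degree

The next theorem concerns Problem 1 of Feng & Nguang (2018), the estimation of delay margins under a prescribed supply rate.

**Theorem 2.** *Let $0\le a<r_0<b<\infty$, and let every $r\in(a,b)$ be strictly admissible. There are $\lambda_*$ and $C$, independent of $\varepsilon$, such that for all small $\varepsilon>0$ the conditions (12)–(13) are feasible on $[a+\varepsilon,b-\varepsilon]$ with*

$$\lambda=\lambda_*\qquad\text{and every}\qquad d\ge C\,\mathsf d(\varepsilon).$$

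*Proof.* Apply Lemma 3(a) with $\mathcal Z=\{a,b\}$, and let $\lambda_*$ be the degree of $(K,\sigma)$. On $[a+\varepsilon,b-\varepsilon]$ we have $\psi\ge\varepsilon^{4N}$. By (8), the polynomials $(\mathcal T_dK,\sigma\bar S,\sigma I,\sigma)$ solve (12) as soon as $(2R)^d/d!<c\varepsilon^{4N}$. Stirling's formula shows that this holds for $d\ge C\mathsf d(\varepsilon)$. Their degree is at most $\lambda_*$ because $\mathcal T_d$ does not depend on $r$. Finally, (13) does not involve $\varepsilon$ and holds for all large $d$ by the proof of Theorem 1. $\square$

**Remark 4.** No simplicity, transversality or controllability is assumed at $a$ or $b$. Either end may be caused by loss of stability, loss of dissipativity, or both. Accuracy $\varepsilon$ is reached with semidefinite blocks of size $O(\mathsf d(\varepsilon))$.

### 4.4. Worst-case performance over a given range

**Theorem 3.** *Let every $r\in[r_1,r_2]$ be admissible for $J$. There is $C$ such that, for all small $\varepsilon>0$, the conditions (12)–(13) for the supply $J+\varepsilon|w|^2$ are feasible with $\sigma\equiv1$, constant $S,U$, every $d\ge C\mathsf d(\varepsilon)$, and*

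$$\lambda\le C\log(1/\varepsilon).$$

*If all but finitely many $r\in[r_1,r_2]$ are strictly admissible for $J$, then $\lambda$ can be chosen independently of $\varepsilon$.*

*Proof.* Every delay in the range is strictly admissible for $J+|w|^2$. For this supply, Lemma 3(a) gives a fixed polynomial $K^+$ and a matrix $\bar S^+$ for which the form (7), with $\sigma=1$, is at most $-c\|\chi\|^2$.

For the supply $J$, Lemma 3(b) gives a uniformly bounded $K$ of degree $O(\log(1/\varepsilon))$ with $\mathcal D_r(K,1)\le\frac12c\varepsilon\|\chi\|^2$. Under the finiteness assumption, Lemma 3(a) gives instead one fixed $K$ with $\mathcal D_r(K,1)\le0$.

Combine $(K,\bar S)$ and $(K^+,\bar S^+)$ with weights $1-\varepsilon$ and $\varepsilon$. The resulting form corresponds to the supply $J+\varepsilon|w|^2$ and is at most $-\frac12c\varepsilon\|\chi\|^2$. Conclude by (8) as in Theorem 2. $\square$

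**Remark 5.** Let (1) be stable on $[r_1,r_2]$ with worst-case gain $\gamma_*>\|D_2\|$. Theorem 3 with $J=\gamma_*^2|w|^2-|z|^2$ certifies the bound $\gamma^2=\gamma_*^2+\varepsilon$. The degree stays fixed if $\gamma_*$ is attained at finitely many delays. Since $\sigma\equiv1$, minimizing $\gamma^2$ is a single semidefinite program.

## 5. Examples and Lower Bounds

Both examples are analytical, and their bounds hold for every $d$. Let $X_0$ be the state with $x_1=x_2=1$ and zero history, and put $p(r)=V_r(X_0)$. By (11), $p$ is a quotient of polynomials of degree at most $\lambda+1$. In the polynomial cases it is itself a polynomial. Fix a smooth real function $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[\frac12,\infty)$.

### 5.1. The denominator is needed for delay margins

For $0<r<1$ and $J=4w^2-z^2$, consider

$$\dot x_1=w-x_1,\qquad\dot x_2=(1-r)\int_{-r}^0y(t+\tau)\,d\tau,\qquad y=x_1-x_2,\qquad z=x_2.\tag{15}$$

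**Proposition 1.** *Every $r\in(0,1)$ is strictly admissible for (15), so Theorem 2 applies. In the polynomial cases, and hence for Theorem 1 of Feng & Nguang (2018), feasibility on $[\frac12,1-\varepsilon]$ with $\varepsilon$ small requires $\lambda\ge c\varepsilon^{-1/2}$.*

*Proof.* Put $\kappa=r(1-r)\le\frac14$ and $k(s)=(1-r)\int_{-r}^0e^{s\tau}d\tau$. In the ordinary Laplace variable, the transfer function is $k/((s+1)(s+k))$. A zero of $s+k(s)$ with $\operatorname{Re}s\ge0$ would satisfy $|s|\le\frac14$ and hence $\operatorname{Re}k(s)>0$, a contradiction. Moreover

$$|j\omega+k(j\omega)|^2-|k(j\omega)|^2=\omega^2-2(1-r)(1-\cos\omega r)\ge0 .$$

So the system is stable with gain at most one.

Along the free solution from $X_0$ we have $|\dot x_2|\le\frac32\kappa$ as long as $|x_2-1|\le\frac12$. Thus $z\ge\frac12$ up to time $1/(3\kappa)$. Dissipativity and $V_r\ge0$ give $p(r)\ge1/(12\kappa)$.

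Conversely, the functions

$$y=\beta'(\kappa t),\qquad x_2=\frac1r\int_{-r}^0\beta(\kappa(t+\tau))\,d\tau,\qquad x_1=x_2+y,\qquad w=x_1+\dot x_1$$

solve (15) and lead from $0$ to $X_0$ in time $1/\kappa$, with $w$ bounded uniformly in $r$. Hence $p(r)\le C/\kappa$.

The polynomial $g(r)=r(1-r)p(r)$ has degree $N\le\lambda+3$, takes values in $[\frac1{12},C]$ on $[\frac12,1-\varepsilon]$, and vanishes at $1$. For $\varepsilon\le\frac14$, Markov's inequality gives $|g^{(i)}(1-\varepsilon)|\le C(8N^2)^i$. Taylor's formula then yields $\frac1{12}\le C(e^{8N^2\varepsilon}-1)$, which proves the claim. $\square$

### 5.2. A continuum of worst-case delays

For $r\in[1,2]$ and $\alpha>0$, consider

$$
\begin{aligned}
\dot x_1&=(j-\alpha)x_1+\alpha w,&\dot x_2&=jx_2+y(t)+y(t-r),\\
y&=x_1-x_2,&z&=x_1-j\big(y(t)-y(t-r)\big).
\end{aligned}\tag{16}
$$

Separating real and imaginary parts puts (16) in the form (1), with $n=4$, $\nu=2$ and $D_2=0$.

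**Proposition 2.** *For small $\alpha$, the system (16) is stable with gain one at every $r\in[1,2]$. Suppose (12) holds on $[1,2]$ for the supply $(1+\varepsilon)|w|^2-|z|^2$. Then $\lambda\to\infty$ as $\varepsilon\to0$. In the polynomial cases, $\lambda\ge c\log(1/\varepsilon)$ for small $\varepsilon$.*

*Proof.* A zero of $s-j+1+e^{-rs}$ in $\operatorname{Re}s\ge0$ satisfies $|s-j+1|\le1$. This forces $s=j$ and $e^{-jr}=-1$, which is impossible. So the system is stable. Its transfer function is

$$\frac{\alpha H(s)}{s-j+\alpha},\qquad H(s)=1-\frac{j(1-e^{-rs})(s-j)}{s-j+1+e^{-rs}} .$$

Uniformly in $r$, the function $H$ is bounded on the imaginary axis, and $H(j+j\omega)=1+j\omega\tan(r/2)+O(\omega^2)$. Hence $|H(j+j\omega)|^2\le1+C\omega^2$ for all $\omega$. If $\alpha^2\le1/C$, the gain is one and is attained at $s=j$.

Multiply all signals by $e^{-jt}$ and put $\zeta=e^{-jr}$. In these coordinates, for $T\in\{2\pi,4\pi,\dots\}$, the functions

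$$y=\frac{\beta'(t/T)}{T(1+\zeta)},\qquad x_2=\frac{\beta(t/T)+\zeta\beta((t-r)/T)}{1+\zeta},\qquad x_1=x_2+y,\qquad w=x_1+\frac{\dot x_1}\alpha$$

form a solution leading from $0$ to $X_0$ in time $T$. With $F(r)=1/\alpha-\tan(r/2)$, we have $w-z=F(r)\beta'(t/T)/T+O(T^{-2})$ and $w+z=2\beta(t/T)+O(T^{-1})$. Therefore

$$\int_0^T\big(|w|^2-|z|^2\big)dt=F(r)+O(1/T).$$

Replacing $\beta$ by $1-\beta$ gives a solution from $X_0$ to $0$, for which the integral is $-F(r)+O(1/T)$. The dissipation inequality along both solutions gives $|p-F|\le C(1/T+\varepsilon T)$. Taking $T$ of order $\varepsilon^{-1/2}$, we obtain

$$|p(r)-F(r)|\le C\sqrt\varepsilon\qquad\text{on }[1,2].\tag{17}$$

Suppose $\lambda$ stays bounded along a sequence $\varepsilon\to0$. Normalize the coefficients of $(\sigma p,\sigma)$ and pass to a convergent subsequence. The limit is a nonzero pair of polynomials $(g,\sigma_0)$ with $g=\sigma_0F$. This is impossible because $F$ is not rational.

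In the polynomial cases, Bernstein's growth lemma gives $|p|\le C\varrho^{\lambda+1}$, with a fixed $\varrho>1$, inside an ellipse with foci $1,2$ that contains $\pi$. The entire function $\cos(r/2)(p-F)$ equals $1$ at $r=\pi$. By (17) and the two-constants theorem,

$$1\le(C\sqrt\varepsilon)^\vartheta(C\varrho^{\lambda+1})^{1-\vartheta}$$

for a fixed $\vartheta\in(0,1)$. This gives the logarithmic bound. $\square$

**Remark 6.** The proof that $\lambda\to\infty$ works on any subinterval of $[1,2]$. Thus $\lambda_*$ in Theorem 2 cannot be bounded in terms of the dimensions and norms of the data alone.

## 6. Conclusion

We have given necessary and sufficient sum of squares conditions for range stability and strict dissipativity of the CDDS (1). They approach finite delay margins at a fixed, system-dependent degree in the delay, whereas the earlier conditions can need a degree of order $\varepsilon^{-1/2}$. For worst-case gains above the feedthrough norm, the degree is bounded when there are finitely many worst-case delays and is at most logarithmic otherwise. We have not proved that the order of $d$ is optimal, and we give no rate when $\Psi_\infty$ is singular.

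## Appendix A. Proof of Lemma 1

Let $\mathcal F$ be the complex span of a basis $h$. Identify $(\xi,u)$ with the vector $\chi$ whose history $\eta$ has components in $\mathcal F$. Then $M[\xi,u]=\mathcal W_r(\chi)$, with $\mathcal W_r$ as in (7). The equation $j\varphi\xi=\mathbf A\xi+\mathbf Bu$ becomes

$$j\varphi x=rf,\qquad\int(g'+j\varphi g)\eta=g(0)y-g(-1)v\quad\forall g\in\mathcal F.\tag{A.1}$$

*Step 1: high frequencies.* Let $\bar S$ solve $\bar S-A_5^\top\bar SA_5=\kappa I$. Since $\Psi_\infty\succ0$, a large $\kappa$ gives

$$\mathcal W_r(\chi)\le-c\|\chi\|^2+C(|x|+|\Pi\eta|)\|\chi\|,\qquad r\in[0,b].$$

In particular $M_{22}\prec0$. Taking $g=\ell_0,\dots,\ell_{d_0}$ in (A.1) gives $|x|+|\Pi\eta|\le C\|\chi\|/|\varphi|$. So there is $\Omega$, independent of the basis, such that the strict frequency inequality holds for $|\varphi|\ge\Omega$. From now on $|\varphi|\le\Omega$.

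*Step 2: choice of the basis.* Put

$$\Delta_1=\det\mathbf M(j\varphi,r)\det\mathbf M(-j\varphi,r),\qquad\Delta=\Delta_1\det(\Delta_1\Psi).$$

By Cramer's rule, $\Delta_1\Psi$ and $\Delta$ extend to entire functions of $(\varphi,r)$. The function $\Delta$ is even in $\varphi$ and real for real arguments. It is nonzero for large real $\varphi$, also when $r=0$.

Choose a rectangle $|\operatorname{Re}s|\le\varrho$, $|\operatorname{Im}s|\le\Omega'$, with $0<\varrho\le1$ and $\Omega'>\Omega$, whose boundary contains no zero of $s\mapsto\Delta(-js,\bar r)$. For $r$ near $\bar r$, let $p_0(s,r)$ be the monic polynomial whose roots are the zeros of $\Delta(-js,r)$ in this rectangle, with multiplicity. By the argument principle its coefficients are analytic in $r$, and by symmetry they are real for real $r$. The quotient $\Delta/p_0$ is continuous and has no zero on the rectangle.

Put $p=sp_0$ and $\mathsf p=|p(j\varphi,r)|$. Then $\mathsf p\le C$ and $|\Delta|\ge c\mathsf p$. The determinant of a bounded matrix is at most a constant times its least singular value. So for admissible $r$ and $\mathsf p>0$,

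$$\|\mathbf M(j\varphi,r)^{-1}\|\le C/\mathsf p,\qquad\Psi(\varphi,r)\succeq c\,\mathsf pI.\tag{A.2}$$

With $\partial=d/d\theta$, let $\mathcal F=\ker p(\partial,r)^k$, where $k\ge d_0+5$ will be chosen below. This space is closed under differentiation and contains $\ell_0,\dots,\ell_{d_0}$. Orthonormalizing the fundamental solutions with unit Cauchy data at $0$ gives a basis that is analytic in $r$. The constants $c,C$ below do not depend on $k$.

*Step 3: distance from a true harmonic solution.* Put $\tilde\eta=\eta-e^{j\varphi\theta}y$ and $\tilde v=v-e^{-j\varphi}y$. By (A.1), the linear map

$$\mathcal E(g)=\int(g'+j\varphi g)\tilde\eta+g(-1)\tilde v$$

vanishes on $\mathcal F$. Consider the test functions

$$e^{-j\varphi\theta},\qquad(1+\theta)e^{-j\varphi\theta},\qquad\int_{-1}^\theta e^{-j\varphi(\theta-\tau)}\ell_i(\tau)\,d\tau\quad(0\le i\le d_0).$$

On them, $\mathcal E$ takes the values $e^{j\varphi}\tilde v$, $\int e^{-j\varphi\theta}\tilde\eta$ and $\int\ell_i\tilde\eta$, respectively.

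Each test function $g$ satisfies $\partial^{d_0+1}g=(a_0+a_1\theta)e^{-j\varphi\theta}$ with bounded $a_0,a_1$. Write $p^k=s^{d_0+1}p_1$, where $p_1=p^{k-d_0-1}p_0^{d_0+1}$. Then

$$\sup|p(\partial,r)^kg|\le C\big(|p_1(-j\varphi)|+|p_1'(-j\varphi)|\big)\le Ck\,\mathsf p^{k-d_0-2}.$$

Let $\hat g\in\mathcal F$ have the same Cauchy data at $0$ as $g$. Then $(g-\hat g)'$ solves, with zero data, a monic equation of order at least $k-1$ whose right side is $p(\partial,r)^kg$. Its characteristic roots have real parts in $[-1,1]$. Integrating the first order factors successively gives

$$\|g-\hat g\|_{C^1}\le\frac{Ck\,\mathsf p^{k-d_0-2}}{(k-1)!}.$$

Now put $\Xi=|\tilde v|+|\int e^{-j\varphi\theta}\tilde\eta|+|\Pi\tilde\eta|$. Since $\mathcal E(g)=\mathcal E(g-\hat g)$ and $\mathsf p$ is bounded, we obtain $\Xi\le\delta_k\mathsf p^3(\|\tilde\eta\|+\Xi)$, with constants $\delta_k\to0$ that do not depend on $\varphi$ or $r$. Hence, for large $k$,

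$$\Xi\le2\delta_k\mathsf p^3\|\tilde\eta\|.\tag{A.3}$$

*Step 4: the sign of $\mathcal W_r$.* Let $r$ be admissible. From (2) and (A.1),

$$\mathbf M(j\varphi,r)\,\mathrm{Col}(x,y)=\mathrm{Col}(rD_1w,0)+O(\Xi).\tag{A.4}$$

Expanding $v$ and $\eta$ around $e^{-j\varphi}y$ and $e^{j\varphi\theta}y$ gives

$$\mathcal W_r(\chi)\le-\|\tilde\eta\|^2-J(z,w)+C\,\Xi\,(|y|+\Xi).$$

If $\mathsf p=0$, then $\Xi=0$ and $z=Gw$. Therefore $\mathcal W_r(\chi)\le-\|\tilde\eta\|^2-\Psi[w]\le0$.

If $\mathsf p>0$, then (A.2) and (A.4) give $|y|\le C(|w|+\Xi)/\mathsf p$, $\|G\|\le C/\mathsf p$ and $|z-Gw|\le C\Xi/\mathsf p$. Hence

$$\mathcal W_r(\chi)\le-\|\tilde\eta\|^2-c\,\mathsf p|w|^2+C\mathsf p^{-2}\,\Xi\,(|w|+\Xi).$$

By (A.3), the last term is at most $C\delta_k(\mathsf p|w|^2+\|\tilde\eta\|^2)$. Fix $k$ so large that $\mathcal W_r(\chi)\le-\frac12(\|\tilde\eta\|^2+c\,\mathsf p|w|^2)$.

This proves the frequency inequality. If $r$ is strictly admissible, then in both cases $\mathcal W_r(\chi)=0$ forces $w=0$ and $\tilde\eta=0$. By (A.3) and (A.4), $\chi=0$, so the inequality is strict. $\square$
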